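# Where Nishimori misleads Bethe: sharp error rates for Bethe-Hessian node classification at large average degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dall'Amico, Couillet and Tremblay classify the nodes of a weighted Erdős–Rényi graph with the null vector of the Bethe-Hessian at the estimated Nishimori temperature. We determine the accuracy of this vector when the weight law is fixed and the average degree $c$ tends to infinity, however slowly. For Gaussian weights $\mathcal N(J_0,\nu^2)$, exact recovery sets in only at $\log c\sim2(J_0/\nu)\sqrt{\log n}$, although a degree of order $\log n$ suffices for other methods. Below this point, both the sign rule and the best threshold rule misclassify a fraction $\exp\{-(1+o(1))\nu^2\log^2c/(4J_0^2)\}$ of the nodes. Under an exponential moment condition, we give upper and lower bounds of the same form for all log-concave tails. Under that condition alone the error is at most $c^{-1+o(1)}$, and the exponent $1$ cannot be improved. We also disprove the conjectured position of the inner eigenvalue of the weighted non-backtracking matrix, and find its limit at large degree for weights bounded away from $\pm1$.

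**Keywords**: spectral clustering, Bethe-Hessian, Nishimori temperature, exact recovery, sparse random matrices.

## 1 Introduction

### 1.1 From the detectability threshold ...

The Bethe-Hessian [2] was brought to spectral clustering in [3], as a symmetric substitute for the non-backtracking matrix. On unweighted block models it is now known to misclassify a vanishing fraction of the nodes as the degree grows [4], and to achieve weak recovery down to the Kesten–Stigum threshold [5].

Dall'Amico, Couillet and Tremblay [1] consider edge weights with a law of the form $p_0(|x|)e^{\beta_{\rm N}x}$, where $\beta_{\rm N}$ is the *Nishimori temperature*. Their Claim 1 places a real eigenvalue of the non-backtracking matrix with weights $\omega$ at $\mathbb E[\omega^2]/\mathbb E[\omega]$, inside the bulk. From this they derive an estimator of $\beta_{\rm N}$ and a classifier. With Gaussian weights, their simulations give an overlap close to that of belief propagation, and they argue that the method remains valid on dense graphs.

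The outer eigenvalue and a bound on the bulk are established in [6]. Inner eigenvalues of unweighted block models were located in [7], for degrees above $\log n$.

### 1.2 ... to the number of errors

Once detection is possible, the next question is how many nodes are misclassified. The benchmark is a fraction $e^{-\Theta(c)}$. A semidefinite program attains it using only the signs of the weights [8], and so recovers all labels at a degree of order $\log n$.

Adjacency and Laplacian eigenvectors also reach the exact recovery threshold of the symmetric block model [9, 10]. The closest negative result we know is [11]: in asymmetric censored models of logarithmic degree, a single signed adjacency matrix misses the optimal threshold. We know of no earlier lower bound specific to the weighted Bethe-Hessian.

### 1.3 Our contribution: the price of large weights

We fix the weight law and let $c\to\infty$ at any speed. Items i) and ii) assume that the weights have an exponential moment of some order above $2\beta_{\rm N}$.

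- **i)** For log-concave tails, we express the error through the tail function (Theorem 1). Gaussian weights need degree $\exp\{(2+o(1))(J_0/\nu)\sqrt{\log n}\}$ for exact recovery. This exceeds every power of $\log n$, and it *increases* with the signal-to-noise ratio.
- **ii)** The best polynomial guarantee valid for all laws is $c^{-1+o(1)}$. For each $\varepsilon>0$, some two-sided exponential law needs degree at least $n^{1-\varepsilon}$ for exact recovery (Corollary 1).
- **iii)** Claim 1 of [1] is false at every sufficiently large degree. For weights bounded away from $\pm1$, the inner eigenvalue is instead the root of $\mathbb E[\omega/(\xi+\omega)]=0$ (Theorem 2). The relation with $\beta_{\rm N}$ survives this correction.

Section 2 describes the model. Section 3 states and proves the error bounds. Section 4 treats the inner eigenvalue and other spectral methods. Two technical proofs are in the appendices.

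**Notation.** We write th, sh, ch for the hyperbolic functions, $\mathbf 1_S$ for the indicator vector of $S$, and $I_S$ for the coordinate projection on $S$. Constants $C$ do not depend on $n$ or $c$. "Whp" means with probability tending to one along any sequence with $c\to\infty$ and $c\le n$. Such a statement holds with probability at least $1-\delta$ whenever $n\ge c\ge c_0(\delta)$, so it covers large bounded degrees. A quantity is *negligible* if it is at most $e^{-c^\zeta}$ for a constant $\zeta>0$.

## 2 Basic properties of the Nishimori Bethe-Hessian

### 2.1 Model and algorithm

**Definition 1.** A law $P\neq\delta_0$ is *admissible* if $P(-dx)=e^{-2\beta_{\rm N}x}P(dx)$ for some $\beta_{\rm N}>0$ and, for $J\sim P$,
$$\kappa:=\sup\{s:\ \mathbb E\,e^{2s\beta_{\rm N}|J|}<\infty\}>1 .$$

The first condition is the model of [1]. The second makes the expected Bethe-Hessian finite near $\beta_{\rm N}$.

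Let $\mathcal G$ be an Erdős–Rényi graph on a set $\mathcal V$ of $n$ nodes, with edge probability $c/n$ and i.i.d. weights $J_e\sim P$. Fix labels $\boldsymbol\sigma\in\{\pm1\}^n$, with both classes of size at least $n/C$. One observes $\tilde J_{ij}=\sigma_i\sigma_jJ_{ij}$.

For an edge $e$ and $\theta_e\in(-1,1)$, let $h_e$ be the $n\times n$ matrix supported on $e\times e$ with block
$$\frac1{1-\theta_e^2}\begin{pmatrix}\theta_e^2&-\theta_e\\-\theta_e&\theta_e^2\end{pmatrix}.$$
The Bethe-Hessian is $H=I+\sum_eh_e$. We write $H_\beta$ when $\theta_e={\rm th}(\beta J_e)$. The matrix built from $\tilde J$ is conjugate to $H_\beta$ by ${\rm diag}(\boldsymbol\sigma)$. With $\gamma_{\min}$ the smallest eigenvalue, the estimator of [1] is
$$\hat\beta_{\rm N}=\max\{\beta:\gamma_{\min}(H_\beta)=0\}.$$
If $H_{\hat\beta_{\rm N}}\mathbf x=0$ with $\mathbf x\ne0$, the algorithm clusters the numbers $\sigma_ix_i$.

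Errors are counted up to a global flip of the labels. Let ${\rm Err}$ be the number of errors when these numbers are split at $0$. Let ${\rm Err}_*$ be the least number of errors over *all* thresholds. Two-class k-means on a line splits at a threshold, so it makes at least ${\rm Err}_*$ errors. Algorithm 2 of [1] first recentres the weights, to bring real data closer to the model. We omit that step, since our data follow the model exactly.

### 2.2 Relevant properties of the edge blocks and the tails

**Property 1.** For $e=\{i,j\}$,
$$\mathbf v^Th_e\mathbf v+v_j^2=\frac{(v_j-\theta_ev_i)^2}{1-\theta_e^2}.\tag{1}$$
If $\theta_e={\rm th}(\beta J_e)$, the block has eigenvalue $\frac12(e^{-2\beta J_e}-1)$ on $(1,1)$ and $\frac12(e^{2\beta J_e}-1)$ on $(1,-1)$.

Both facts are direct computations. It follows that $h_e\succeq-\frac12I_e$, and that the absolute row sums of $h_e$ are at most $\frac12e^{2\beta|J_e|}$. Also, $\beta\mapsto\mathbf v^Th_e\mathbf v$ is convex and vanishes at $0$.

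Put
$$F(t)=\mathbb P(J>t),\qquad t_c=\frac{\log c}{2\beta_{\rm N}}.$$

**Property 2.** An admissible law satisfies $\mathbb P(J<-t)\le e^{-2\beta_{\rm N}t}F(t)$ for $t\ge0$. If $F$ is also positive and log-concave, then for large $t$ and $c$, and fixed $0<s<s'$,
$$\mathbb P(J<-t)\ge C^{-1}e^{-2\beta_{\rm N}t}F(t),\qquad F(s't_c)\le c^{-(s'-s)}F(st_c).\tag{2}$$
If moreover $\kappa<\infty$, then $F(st_c)=c^{-\kappa s+o(1)}$.

*Proof.* We have $\mathbb P(J<-t)=\mathbb E[e^{-2\beta_{\rm N}J};J>t]$. This lies between $e^{-2\beta_{\rm N}(t+1)}(F(t)-F(t+1))$ and $e^{-2\beta_{\rm N}t}F(t)$. Under log-concavity, the slope of $-\log F$ increases to $2\kappa\beta_{\rm N}$, so it eventually exceeds $2\beta_{\rm N}$. The statements follow. ∎

## 3 A relation between the tail of the weights and the error

### 3.1 Main result

Define
$$\pi(t)=c\,F(t)^2+c^{-1/2}F(3t/2).$$

**Theorem 1.** Let $P$ be admissible and $\varepsilon\in(0,\frac12)$. There is $\zeta>0$ such that the following hold whp.

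(i) ${\rm Err}\le n\,c^{-1+\varepsilon}$.

(ii) If $P$ has bounded support, then ${\rm Err}\le n\,e^{-c^\zeta}$.

(iii) If $F$ is positive and log-concave, then
$$\Big\lfloor n\,\pi\big((1+\varepsilon)t_c\big)-ne^{-c^\zeta}\Big\rfloor\le{\rm Err}_*\le{\rm Err}\le n\,\pi\big((1-\varepsilon)t_c\big)+ne^{-c^\zeta}.$$

Log-concave densities have log-concave tail functions. Substituting two of them in (iii) gives the following.

**Corollary 1.** Set

- $\Gamma=\dfrac{\nu^2\log^2c}{4J_0^2}$ if $P=\mathcal N(J_0,\nu^2)$ with $J_0>0$, for which $\beta_{\rm N}=J_0/\nu^2$;
- $\Gamma=s_\kappa\log c$, with $s_\kappa=\min\{2\kappa-1,\frac{3\kappa+1}2\}$, if $P$ has density proportional to $e^{\beta_{\rm N}x-(2\kappa+1)\beta_{\rm N}|x|}$ with $\kappa>1$.

Then for every $\varepsilon>0$, whp,
$$\lfloor ne^{-(1+\varepsilon)\Gamma}\rfloor\le{\rm Err}_*\le{\rm Err}\le ne^{-(1-\varepsilon)\Gamma}.$$
Exact recovery thus has a sharp threshold at $\Gamma\sim\log n$. This means $\log c\sim2(J_0/\nu)\sqrt{\log n}$ in the first case and $c=n^{1/s_\kappa+o(1)}$ in the second.

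Since $s_\kappa\to1$ as $\kappa\downarrow1$, the exponent in Theorem 1(i) is optimal.

The two terms of $\pi$ correspond to two mechanisms. Ordinary edges hold a node at its label with a stiffness of order $c$. By Property 1, one edge with $|J_e|>t_c$ competes with all of them.

- A stiff wrong edge next to a stiff correct edge binds three nodes together, and one of them is outvoted.
- A stiff wrong edge alone produces a tie. Both entries fall to order $ce^{-2\beta_{\rm N}|J_e|}$, which is below the noise level $c^{-1/2}$ once $|J_e|>3t_c/2$.

The proof shows that no other mechanism matters on this scale.

### 3.2 Preliminaries: the core and the estimator

Sparse graphs contain nodes of atypical degree. We isolate them with a core construction in the manner of Alon and Kahale [12]. Partition the weight values into a fixed finite number of *colours* $\alpha$, with probabilities $p_\alpha>0$.

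**Lemma 1.** Whp there is a partition $\mathcal V=\mathcal C\cup Z$ such that:

(a) $|Z|\le ne^{-c^{1/4}}$, and each component of $\mathcal G[Z]$ has at most one cycle;

(b) each node of $\mathcal C$ has at most four neighbours in $Z$, and its degree in colour $\alpha$ is within $c^{2/3}$ of $cp_\alpha$;

(c) on $\mathcal C\times\mathcal C$, the adjacency matrix of colour $\alpha$ is within $O(\sqrt c)$ of $(cp_\alpha/n)\mathbf 1\mathbf 1^T$ in operator norm.

The proof is in Appendix A. By (a), we can orient the edges inside $Z$ so that each node is the head of at most one of them. Orient the edges between $Z$ and $\mathcal C$ towards $\mathcal C$. Let $d_i^Z$ be the number of neighbours of $i$ in $Z$. By (1), $H=H^{\mathcal C}+H^Z$, where
$$H^{\mathcal C}={\rm diag}(1-d^Z_i)_{i\in\mathcal C}+\sum_{e\subset\mathcal C}h_e,\qquad \mathbf v^TH^Z\mathbf v=\sum_{e\cap Z\ne\emptyset}\frac{(v_{\rm head}-\theta_ev_{\rm tail})^2}{1-\theta_e^2}+\sum_{\substack{j\in Z\\ \text{not a head}}}v_j^2 .$$
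Thus $H^Z\succeq0$. Moreover $H^Z$ is positive definite on vectors supported in $Z$: since $|\theta_e|<1$, a node maximizing $|v_j|$ contributes a positive term.

Put $m=\mathbb E[\theta^2/(1-\theta^2)]$ and $\mu=\mathbb E[\theta/(1-\theta^2)]$. Suppose $\theta_e$ depends only on the colour of $e$ and $|\theta_e|\le\theta_0<1$. For any $\varepsilon>0$, (b) and (c) then give, for large $c$,
$$\Big\|\sum_{e\subset\mathcal C}h_e-cmI_{\mathcal C}+\frac{c\mu}n\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T\Big\|\le\varepsilon c.\tag{3}$$
Degrees in $\mathcal C$ are at most $2c$, so moving every $\theta_e$ by at most $\delta$ changes the left side by $O(\delta c)$. With fine enough colours, (3) therefore holds simultaneously for any equicontinuous family of functions $\theta$ of a bounded weight, with $|\theta|\le\theta_0$.

For unbounded $J$, give one colour to $\{|J|>A\}$, with $A$ a large constant, and use $h_e\succeq-\frac12I_e$ on its edges. Suppose $\mathbb Ee^{2\beta_+|J|}<\infty$. By dominated convergence, suitable colours give
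$$\sum_{e\subset\mathcal C}h_e\succeq c(m-\varepsilon)I_{\mathcal C}-\frac{c\mu}n\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T\qquad\text{for all }\beta\in[0,\beta_+].\tag{4}$$

**Lemma 2.** For admissible $P$, whp $\hat\beta_{\rm N}$ is well defined, and $\hat\beta_{\rm N}\to\beta_{\rm N}$ in probability.

*Proof.* For $\beta>0$ we have $\mu>0$ and $2(m-\mu)=\varphi(\beta):=\mathbb Ee^{-2\beta J}-1$. The function $\varphi$ is strictly convex and vanishes at $0$ and $\beta_{\rm N}$.

For fixed $\beta\in(0,\beta_{\rm N})$, the law of large numbers gives $\mathbf 1^TH_\beta\mathbf 1=n+\frac{nc}2(\varphi(\beta)+o(1))<0$ whp.

For fixed $\beta_1$ slightly above $\beta_{\rm N}$, (4) gives $\sum_{e\subset\mathcal C}h_e(\beta_1)\succeq4I_{\mathcal C}$. By convexity, $h_e(\beta)\succeq(\beta/\beta_1)h_e(\beta_1)$ for all $\beta\ge\beta_1$. For all these $\beta$ we get $H^{\mathcal C}\succeq I_{\mathcal C}$, and hence $H_\beta\succ0$. Continuity of $\gamma_{\min}$ concludes. ∎

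### 3.3 The entries of the eigenvector

Fix $\eta>0$, small in terms of $P$ and $\varepsilon$. Put $q=2$ if $\kappa>2$, and $q=(1-\eta)\kappa$ otherwise. Set
$$\beta_\pm=(1\pm\eta)\beta_{\rm N},\qquad U_e=e^{2\beta_+|J_e|},\qquad b=\frac{1+4\eta}q,$$
$$T=c^b,\qquad\ell=\lceil c^\eta\rceil,\qquad\Delta=\frac{\ell^6T}c .$$
For small $\eta$ we have $q>1$, $\mathbb EU^q<\infty$ and $\frac12<b<1-10\eta$. Hence $\ell\Delta\to0$, and
$$c\,\mathbb P(U>T)\le Cc^{-4\eta},\qquad c\,\mathbb E[U^2;U\le T]\le CT^2.\tag{5}$$

An edge is *heavy* if $U_e>T$, and *light* otherwise. A *cluster* is a connected component of the graph of heavy edges, possibly a single node. It is *retained* if it has at most $\ell$ nodes and all its heavy edges satisfy $|J_e|\le\ell$. For a cluster $S$, let $H_S$ be the sum of $h_e$ over its heavy edges.

Condition on the heavy edges and their weights. Each other pair is then independently a light edge, with probability $(1+o(1))c/n$. Set $h_e=0$ for non-edges. Let $\bar h_e$ be the conditional mean block of a non-heavy pair, placed on $e$. Define
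$$N=\sum_{e\text{ not heavy}}(h_e-\bar h_e),\qquad K=\sum_{e\text{ heavy}}(h_e-\bar h_e).$$
The sum of $\bar h_e$ over all pairs equals $cm'I-(c\mu'/n)\mathbf 1\mathbf 1^T$, where $m'\to m$ and $\mu'\to\mu$ uniformly on $[\beta_-,\beta_+]$. Therefore
$$H_\beta-\lambda I=aI+K+N-\frac{c\mu'}n\mathbf 1\mathbf 1^T,\qquad a=1-\lambda+cm'.\tag{6}$$

By (4), every eigenvalue $\lambda$ is at least $-Cc$. If also $\lambda\le0$, then $u=\log(a/c)$ lies in a fixed compact interval. We regard $(\beta,u)$ as free parameters in a fixed rectangle.

Let $R$ be the block-diagonal matrix equal to $(I+K/a)^{-1}$ on retained clusters and to $0$ elsewhere. On a retained cluster $K$ and $H_S$ are bounded below by $-C\ell$. So $R$ and $(I+H_S/a)^{-1}$ have norm at most $2$. Finally set
$$\mathbf f_0=\mathbf 1,\qquad\mathbf f_{k+1}=-NR\mathbf f_k/a,\qquad\mathbf y_S=(I+H_S/a)^{-1}\mathbf 1_S .$$

**Proposition 1.** Whp the following holds for all $\beta\in[\beta_-,\beta_+]$ and all eigenvalues $\lambda\le0$ of $H_\beta$. The eigenvalue is simple. Its eigenvector $\mathbf x$ can be scaled so that, outside a union of clusters containing a negligible fraction of the nodes, every cluster is retained and
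$$|x_i-(R\mathbf 1+R\mathbf f_1)_i|\le\ell\Delta^2,\qquad|x_i-y_i|\le\ell\Delta.\tag{7}$$

The proof is in Appendix B. By Lemma 2, the proposition applies at $\beta=\hat\beta_{\rm N}$ and $\lambda=0$. We use this scaling of $\mathbf x$ from now on, and call the excluded clusters *exceptional*.

### 3.4 Proof of the upper bounds

We count the nodes with $x_i\le0$. A non-exceptional cluster $S$ contains none in either of two cases.

**Case 1: every negative heavy edge of $S$ has $U_e\le c/\ell^2$.** Property 1 gives $\|H_S\mathbf 1\|_\infty\le c/\ell$. Hence $\|\mathbf y_S-\mathbf 1_S\|\le2\|H_S\mathbf 1\|/a=O(\ell^{-1/2})$. By (7), $x_i=1+o(1)$ on $S$.

This proves (ii), because a bounded law has no heavy edges for large $c$.

It also proves (i). The inequality $U_e>c/\ell^2$ forces $|J_e|>(1-4\eta)t_c$, and Property 2 gives $\mathbb P(J<-t)\le Ce^{-4\beta_{\rm N}t}$. So the retained clusters outside Case 1 contain at most $C\ell nc\cdot c^{-2+8\eta}$ nodes in expectation. Markov's inequality concludes.

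**Case 2: some negative heavy edge $e$ of $S$ has $U_e>c/\ell^2$ and $U_eU'\le c^2/\ell^{10}$.** Here $U'$ is the maximum of $T$ and the values $U_f$ of the other heavy edges of $S$.

Let $\mathbf y'=(I+h_e/a)^{-1}\mathbf 1_S$. By Property 1, its entries on $S$ are at least $C^{-1}\min(1,c/U_e)$. Since $\|H_S-h_e\|\le\ell U'$, the resolvent identity gives $\|\mathbf y_S-\mathbf y'\|\le4\ell^{3/2}U'/a$. With (7),
$$|x_i-y_i'|\le\frac{2\ell^7U'}c\le\frac{2c}{\ell^3U_e}\le\frac2\ell\min\Big(1,\frac c{U_e}\Big).$$
Thus $\mathbf x$ is positive on $S$.

**The remaining clusters.** Assume the hypothesis of (iii), and put $t=(1-7\eta)t_c$. Every remaining retained cluster has a heavy edge $e$ with $J_e<-t$ for which one of the following holds:

1. another heavy edge $f$ of the cluster satisfies $|J_e|+|J_f|>2t$;
2. $J_e<-(2-b-O(\eta))t_c$.

In the first situation, $e$ and $f$ are the end edges of a heavy path. By (5), the sum over the length of this path is a convergent geometric series. The expected number of such pairs is therefore at most $Cnc^2\,\mathbb P(J<-t,\ |J|+|J'|>2t)$, where $J'$ is an independent copy of $J$.

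We have $\mathbb P(|J|>s)\le CF(s)$ for all real $s$. By Property 2 and log-concavity, the last probability is at most
$$C\sum_{k\ge0}e^{-2\beta_{\rm N}(t+k)}F(t+k)F(t-k-1)\le Ce^{-2\beta_{\rm N}t}F(t-\tfrac12)^2.$$
These clusters thus contain an expected fraction at most $c^{1+O(\eta)}F((1-8\eta)t_c)^2$ of the nodes.

In the second situation, the expected fraction is at most $c^{b-1+O(\eta)}F((2-b-O(\eta))t_c)$. If $\kappa>2$, this is $c^{-1/2+O(\eta)}F((\frac32-O(\eta))t_c)$. If $\kappa\le2$, it is $c^{1/\kappa-2\kappa+O(\eta)}$, which is at most $c^{1+O(\eta)}F(t_c)^2$.

The total is at most $c^{O(\eta)}\pi((1-O(\eta))t_c)$. By (2), this is $o(\pi((1-\varepsilon)t_c))$ when $\eta$ is small enough. Markov's inequality gives the upper bound in (iii). ∎

### 3.5 Proof of the lower bound

We may assume $n\pi((1+\varepsilon)t_c)\ge1$. Fix one of the two classes. We exhibit two kinds of cluster that contain a node of this class with $x_i<0$.

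**Pattern A.** The heavy edges of the cluster form a path $i,j,k$, with $i$ in the class. The weights satisfy $J_{ij}<-(1+3\eta)t_c$ and $J_{jk}>(1+3\eta)t_c$.

Both edges have $e^{2\beta|J|}\ge c^{1+\eta}$. Up to a matrix of norm $O(1)$, the quadratic form of $H_S$ is
$$\tfrac14e^{2\beta|J_{ij}|}(v_i+v_j)^2+\tfrac14e^{2\beta J_{jk}}(v_j-v_k)^2 .$$
Its kernel is spanned by $(-1,1,1)$, and its other eigenvalues are at least $c^{1+\eta}/C$. Hence $\mathbf y_S$ converges to the projection of $(1,1,1)$ on the kernel, which is $\frac13(-1,1,1)$. Unless the cluster is exceptional, $x_i=-\frac13+o(1)$.

**Pattern B, used when $\kappa>2$.** The cluster is one edge $S=\{i,j\}$, with both ends in the class and $J_{ij}<-(\frac32+3\eta)t_c$.

Suppose $S$ is retained. On $S$, the matrix $R$ has an eigenvalue $\gamma_S=O(c^{-1/2-\eta})$ on $(1,1)$ and an eigenvalue $1+o(1)$ on $(1,-1)$. Also $\ell\Delta^2=c^{-1+O(\eta)}$. Put $D=f_1(i)-f_1(j)$. If $S$ is not exceptional, (7) gives
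$$x_i=(\tfrac12+o(1))D+O(c^{-1/2-\eta}),\qquad x_j=-(\tfrac12+o(1))D+O(c^{-1/2-\eta}).$$
Here we also used the bound $|f_1|\le\Delta$ on non-exceptional clusters, which is part of their construction in Appendix B. So one of the two entries is negative if $a|D|\ge\sqrt c/\log c$.

We show that this inequality has conditional probability $1-o(1)$, given the heavy edges. By (5), we may assume that at most $nc^{-3\eta}$ nodes touch a heavy edge. Write $R\mathbf 1=\mathbf 1_{\mathcal V\setminus S}+\mathbf z$. Then
$$-aD=g(\beta)+(N\mathbf z)_i-(N\mathbf z)_j,\qquad g(\beta)=\sum_{k\notin S}(N_{ik}-N_{jk}).$$

The vector $\mathbf z$ vanishes on single-node clusters and equals $\gamma_S$ on $S$. By (9) in Appendix B, $\mathbf z$ and its derivatives $\partial_\beta,\partial_u,\partial_\beta\partial_u$ have squared norm $O(\ell^2nc^{-3\eta})=o(n)$. Their entries on $S$ are $O(\ell\gamma_S)=o(1)$.

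As $\kappa>2$, we have $\mathbb E[(1+J^2)U^2]<\infty$ for small $\eta$. By independence, any deterministic $\mathbf v$ satisfies
$$\mathbb E(N\mathbf v)_i^2+\mathbb E(\partial_\beta N\,\mathbf v)_i^2\le Cc\,(v_i^2+\|\mathbf v\|^2/n).$$
Inequality (10) in Appendix B now gives $\mathbb E\sup_{\beta,u}(N\mathbf z)_i^2=o(c)$, and likewise for $j$.

Choose $\delta_n\to0$ such that $|\hat\beta_{\rm N}-\beta_{\rm N}|\le\delta_n$ whp. Since $\mathbb Eg'(\beta)^2\le Cc$, the oscillation of $g$ on this window is $o(\sqrt c)$ in probability.

Finally, $g(\beta_{\rm N})$ is a sum of independent centred variables. Its variance is at least $c\,{\rm Var}({\rm sh}(\beta_{\rm N}J){\rm ch}(\beta_{\rm N}J))$ for large $c$. Lindeberg's condition holds because $\mathbb EU^2<\infty$. So $g(\beta_{\rm N})$ is asymptotically normal on the scale $\sqrt c$. Hence $a|D|\ge\sqrt c/\log c$ on the whole window, with conditional probability $1-o(1)$.

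By Markov's inequality, whp the retained copies that violate this inequality make up at most half of all copies of Pattern B.

**Counting.** By (5), a given pair or triple touches no further heavy edge with probability $1-o(1)$. By (2), the expected numbers of copies of A and B are at least
$$C^{-1}nc^{1-3\eta}F\big((1+3\eta)t_c\big)^2\qquad\text{and}\qquad C^{-1}nc^{-1/2-3\eta}F\big((\tfrac32+3\eta)t_c\big).$$
If $\kappa\le2$, Property 2 shows that the first term of $\pi((1+\varepsilon)t_c)$ dominates, since $\kappa(1+\varepsilon)<3$. So in every case, by (2) and for small $\eta$, one available pattern has expected count at least $c^{\varepsilon/2}n\pi((1+\varepsilon)t_c)$. This tends to infinity.

Distinct copies are node-disjoint. The events for two disjoint node sets share at most nine pairs, all required to be non-heavy. Their joint probability is therefore $1+o(1)$ times the product. By Chebyshev's inequality, the count is whp at least half its mean. After removing the exceptional clusters, each class contains at least $n\pi((1+\varepsilon)t_c)-ne^{-c^\zeta}$ nodes with $x_i<0$.

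**Thresholds.** Suppose the nodes with $\sigma_ix_i>\tau$ are labelled $+1$. If $\tau\ge0$, all nodes of class $+1$ with $x_i<0$ are misclassified. If $\tau<0$, all such nodes of class $-1$ are misclassified. The opposite labelling misclassifies all nodes with $x_i>0$ in one class. By Section 3.4, there are at least $n/C$ of those. This completes the proof of Theorem 1. ∎

**Remark 1.** The implementation in [1, Appendix B] caps $\beta$ at a value that stays of constant order as $c$ grows. For Gaussian weights, the proof of Proposition 1 and the analysis of Pattern A apply with any fixed $\beta_0\in(0,\beta_{\rm N}]$ in place of $\beta_{\rm N}$ in the definitions of $\beta_\pm$ and $t_c$. At a temperature tending to $\beta_0$ with $\gamma_{\min}\le0$, exact recovery therefore still fails when $\log c\le(2-\varepsilon)\beta_0\nu\sqrt{\log n}$.

## 4 Application to related matrices

### 4.1 The inner eigenvalue of the non-backtracking matrix

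Give $\mathcal G$ i.i.d. weights $\omega_e$ with a fixed law, such that $|\omega|\le\omega_0<1$ and $\mathbb E\omega>0$. The non-backtracking matrix, indexed by directed edges, is $B_{(ij),(kl)}=\delta_{jk}(1-\delta_{il})\omega_{kl}$. Let $H(\xi)$ be the Bethe-Hessian with $\theta_e=\omega_e/\xi$. For $|\xi|>\omega_0$, the Watanabe–Fukumizu formula [2] (see also [1, Property 2]) states that
$$\det(\xi I-B)=\det H(\xi)\prod_e(\xi^2-\omega_e^2).\tag{8}$$

Put $\Phi(\xi)=\mathbb E[\omega/(\xi+\omega)]$. The function $\xi\Phi(\xi)=\mathbb E\omega-\mathbb E[\omega^2/(\xi+\omega)]$ is positive for $\xi<-\omega_0$ and strictly increasing for $\xi>\omega_0$. So $\Phi$ has at most one real zero $\xi_*$ with $|\xi_*|>\omega_0$, and it changes sign there.

**Theorem 2.** Fix $A>1$ and $\varepsilon>0$. If $\xi_*$ exists, then whp $B$ has a real eigenvalue within $\varepsilon$ of $\xi_*$, and all its real eigenvalues with modulus in $[1,A]$ lie within $\varepsilon$ of $\xi_*$. Otherwise, whp $B$ has no real eigenvalue with modulus in $[1,A]$.

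*Proof.* Let $\xi$ range over a compact subset of $\{|\xi|>\omega_0\}$ that avoids $\xi_*$. There $m$ and $|\Phi|$ are bounded below, and $m-\mu=-\Phi(\xi)$. We use (3), uniformly in $\xi$, with a small enough error.

If $\Phi(\xi)<0$, then $H^{\mathcal C}$ is positive definite on $\mathcal C$, so $H(\xi)\succ0$.

If $\Phi(\xi)>0$, then $H(\xi)$ is positive definite on the hyperplane orthogonal to $\mathbf 1_{\mathcal C}$. Moreover $\mathbf 1_{\mathcal C}^TH(\xi)\mathbf 1_{\mathcal C}\le-nc\Phi(\xi)/2+O(n)<0$. So $H(\xi)$ has one negative eigenvalue and $n-1$ positive ones.

In both cases $\det H(\xi)$ is nonzero and has the sign of $-\Phi(\xi)$. Now apply (8) and the intermediate value theorem. ∎

**Two counterexamples.** Let $\omega$ take the values $3/4$ and $-1/4$.

- If $\mathbb P(\omega=3/4)=1/3$, Claim 1 of [1] predicts an eigenvalue near $11/4$. There is none, since $\xi_*=9/4$.
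- If $\mathbb P(\omega=3/4)=1/2$, it predicts an eigenvalue near $5/4$. Here $\Phi$ has no zero with $|\xi|>3/4$, so no real eigenvalue has modulus in $[1,A]$.

Both laws satisfy the hypotheses of the claim for large $c$.

The argument in [1] drops a reaction term on the grounds that it is $o(c)$. The explicit form of that term in [1, Appendix A] has typical row sums close to $c\,\mathbb E[\omega^3/(\xi+\omega)]$, which is of order $c$ in general. The two predictions agree when $|\omega|$ is constant. They also agree for $\omega={\rm th}(\beta_{\rm N}J)$, where $2\Phi(1)=1-\mathbb Ee^{-2\beta_{\rm N}J}=0$. This is why $\hat\beta_{\rm N}$ remains consistent.

### 4.2 Relation to other spectral methods

**The signed Bethe-Hessian.** If $J$ is admissible, then ${\rm sign}(J)$ is admissible and bounded. By Theorem 1(ii), the same algorithm run on ${\rm sign}(\tilde J)$ has negligible error, and recovers all labels at polylogarithmic degree. For the laws of Corollary 1 and large $c$, discarding the magnitudes of the weights therefore improves the method.

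**The naïve mean field.** This method, used as a baseline in [1], takes the signs of the leading eigenvector of $\tilde J$. The next statement is of a standard type [9, 15].

**Proposition 2.** If $P$ is admissible and $c\ge\log^5n$, the naïve mean field recovers all labels whp.

*Proof.* Whp all $|J_e|\le C\log n$, so we may truncate the weights at that level. Their matrix is then $(c\bar J/n)(\mathbf 1\mathbf 1^T-I)+N'$, where $\bar J\to\mathbb EJ>0$ and $N'$ is centred. The matrix Bernstein inequality gives $\|N'\|\le C\sqrt c\log n$ whp. So the leading eigenvector is proportional to $\sum_{k\ge0}(N'/\lambda')^k\mathbf 1$, for some $\lambda'\sim c\,\mathbb EJ$.

Apply Lemma 3 of Appendix B with $w=C\sqrt c$, $Q_s=I$ and $p=2\lceil\log n\rceil$. A union bound gives $\|N'^k\mathbf 1\|_\infty\le(C\sqrt c\log^2n)^k$ for all $k\le\log n$, whp. For larger $k$, use the bound $\sqrt n\|N'\|^k$. The series therefore equals $\mathbf 1+o(1)$ entrywise. ∎

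With Gaussian weights and $\log^5n\le c\le\exp\{(2-\varepsilon)(J_0/\nu)\sqrt{\log n}\}$, the baseline thus makes no error whp. The Nishimori Bethe-Hessian makes at least a positive power of $n$ errors.

## 5 Conclusion

The Bethe-Hessian gives an edge a stiffness exponential in its weight, while the log-likelihood is only linear in it. For the unbounded laws of Corollary 1, rare edges with weights of order $\log c$ then determine the error, and no choice of threshold repairs them. This is compatible with the high overlaps reported in [1], since the affected fraction of nodes tends to zero.

Our results are asymptotic in $c$ and concern a fixed weight law. They do not say at which finite degree the ranking of the methods reverses. They also leave open the position of the inner eigenvalue for general weights at small degree.

## Appendix A. Construction of the core

We prove Lemma 1. Call a node a *seed* if its degree in some colour $\alpha$ differs from $cp_\alpha$ by more than $c^{2/3}$. By Bernstein's inequality, the probability that some colour degree of a node, towards a fixed set, deviates from its mean by $c^{2/3}/2$ is at most $\rho=Ce^{-c^{1/3}/10}$.

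Start from the seeds, and repeatedly add any node with at least five neighbours in the current set. Let $Z$ be the final set. Then (b) holds.

**Proof of (a).** If $c\ge\log^4n$, whp there are no seeds and $Z$ is empty. So assume $c<\log^4n$.

Whp every set of $k\le n/c^3$ nodes spans at most $2k$ edges. Indeed, the failure probability is at most
$$\sum_{1\le k\le n/c^3}\Big(\frac{en}k\Big)^k\Big(\frac{ekc}{4n}\Big)^{2k}\le\sum_{k\ge1}(2/c)^k=o(1).$$
By Markov's inequality, the number $s$ of seeds is whp at most $n\sqrt\rho$. If $s\ge1$ nodes were added, some $2s$ nodes would span $5s$ edges, which is excluded. Thus $|Z|\le2n\sqrt\rho\le ne^{-c^{1/4}}$.

Let $S$ be a component of $\mathcal G[Z]$ with $k$ nodes. Each added node brings five new edges inside $S$, so at least $3k/5$ nodes of $S$ are seeds. At most $k/10$ nodes have $40$ or more neighbours in $S$. Hence at least $k/2$ nodes of $S$ have a colour degree *towards $\mathcal V\setminus S$* that deviates from its mean by $c^{2/3}/2$.

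For a fixed set $S$, these events are independent of each other and of the edges inside $S$. A component with two cycles contains a spanning tree and two further edges. The probability that such a set exists is at most
$$\sum_k\binom nk k^{k-2}k^4\Big(\frac cn\Big)^{k+1}2^k\rho^{k/2}\le\frac cn\sum_kk^2(2ec\sqrt\rho)^k=o(1).$$

**Proof of (c).** We use [13, Theorem 2.1]. It concerns a graph with independent edges of probabilities $p_{ij}$, with $d=n\max p_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d$ nodes. After deleting the edges that meet this set, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of the original expectation in operator norm, where $d'$ is the remaining maximal degree.

Apply this to each colour and the set $Z$, with $d'\le2c$. ∎

## Appendix B. Expansion of the eigenvector

Entrywise control of a Neumann series by counting walks goes back to [14, 15]. Here the heavy clusters are inverted exactly between the steps of the walk.

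**Lemma 3.** For $s=1,\dots,k$, let $N_s=\sum_eX_e^{(s)}$, where $e$ ranges over pairs and $X_e^{(s)}$ is a centred random matrix supported on $e\times e$. Suppose the families $(X_e^{(s)})_s$ are independent for different $e$. Let $W_e$ be the largest absolute entry of the family of $e$, and assume $W_e\le w$ and $\mathbb EW_e^2\le w^2/n$. Let $Q_1,\dots,Q_k$ be deterministic, with absolute row sums at most $\Lambda$. Then, for even $p$,
$$\|(N_1Q_1\cdots N_kQ_k\mathbf 1)_i\|_{L^p}\le\big(2(kp+1)\Lambda w\big)^k.$$

*Proof.* Expand the $p$-th power as a sum over $p$ walks from $i$, recording the pair used at each $N$-step. A term in which some pair occurs exactly once has mean zero. In any other term with $d$ distinct pairs, the random factors have mean at most $w^{kp}n^{-d}$ in absolute value.

Sum this bound step by step. An $N$-step uses either a new pair containing the current node, or an old pair. There are at most $n$ new pairs, each with weight $1/n$, and at most $kp$ old ones. There are then two choices for the next node. A $Q$-step contributes at most $\Lambda$. The total is at most $(2(kp+1)\Lambda w)^{kp}$. ∎

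**Proof of Proposition 1.**

*Step 1: uniform bounds on $\mathbf f_k$.* Property 1 gives $\pm\partial_\beta h_e\preceq2|J_e|(h_e+\frac12I_e)$. The entries of $\bar h_e$ and $\partial_\beta\bar h_e$ are $O(c/n)$. On a retained cluster it follows that $\pm\partial_\beta K\preceq2\ell(K+aI)$. Therefore
$$0\preceq R\preceq2I,\qquad\pm\partial_\beta R\preceq2\ell R,\qquad\partial_uR=R-R^2.\tag{9}$$
Put $Q=-e^{-u}R$. Its nonzero blocks have size at most $\ell$. So $Q$, $\partial_\beta Q$, $\partial_uQ$ and $\partial_\beta\partial_uQ$ have absolute row sums at most $C\ell^{3/2}\le\ell^2$.

Light edges have $|J_e|\le C\log c$. By (5), $N$ and $\partial_\beta N$ satisfy the hypotheses of Lemma 3 with $w=\ell T$, conditionally on the heavy edges.

Now $\mathbf f_k=c^{-k}(NQ)^k\mathbf 1$. Each of its derivatives $\partial_\beta,\partial_u,\partial_\beta\partial_u$ is a sum of at most $4^k$ products covered by the lemma. On the fixed parameter rectangle, the fundamental theorem of calculus gives, for any smooth $f$,
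$$\sup|f|\le C\iint\big(|f|+|\partial_\beta f|+|\partial_uf|+|\partial_\beta\partial_uf|\big)\,d\beta\,du.\tag{10}$$
Take $p=2\ell$ and use Minkowski's inequality. For $1\le k\le\ell$ and large $c$,
$$\Big\|\sup_{\beta,u}|f_k(i)|\Big\|_{L^{2\ell}}\le C(24\ell^5T/c)^k\le(\Delta/3)^k.\tag{11}$$
Call $i$ *bad* if this supremum exceeds $\Delta^k$ for some $1\le k\le\ell$. This has probability at most $2\cdot9^{-\ell}$.

*Step 2: the discarded nodes.* Count heavy trees on $\ell+1$ nodes and use (5). The cluster of a given node has more than $\ell$ nodes with probability at most $(Cc^{-4\eta})^\ell$. Also, $\ell c\,\mathbb P(|J|>\ell)$ is negligible.

Let $X$ be the union of the clusters that are not retained, contain a bad node, or meet $Z$. By Markov's inequality and Lemma 1, whp $|X|/n$ is negligible.

Whp the squared degrees sum to at most $nc^3$. By Cauchy–Schwarz, at most $\sqrt{|X|nc^3}$ edges meet $X$. Let $X^+$ consist of $X$ and its neighbours. Then $|X^+|/n$ is negligible too. These sets do not depend on $(\beta,u)$.

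*Step 3: an approximate solution.* Put $\mathbf x^\circ=R\sum_{k=0}^{\ell-1}\mathbf f_k$. On retained clusters,
$$(aI+K)\mathbf x^\circ=a\sum_{k=0}^{\ell-1}\mathbf f_k,\qquad(aI+K+N)\mathbf x^\circ=a\mathbf 1-a\mathbf f_\ell.\tag{12}$$
By (11) and Markov's inequality, whp $\sup_{\beta,u}\|\mathbf x^\circ\|\le c\sqrt n$. Let $\mathbf x^*$ equal $\mathbf x^\circ$ off $X$ and $0$ on $X$. It is supported in $\mathcal C$, and $\|\mathbf x^*\|_\infty\le4\sqrt\ell$.

Define
$$M^{\mathcal C}=H^{\mathcal C}-\lambda I_{\mathcal C}+\frac{c\mu'}n\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T,\qquad M^Z=H^Z-\lambda I_Z,\qquad M=M^{\mathcal C}+M^Z.$$
Since $\lambda\le0$, Section 3.2 gives $M^{\mathcal C}\succeq I_{\mathcal C}$, $M^Z\succeq0$ and $M\succ0$. If $H_\beta\mathbf x=\lambda\mathbf x$ with $\mathbf x\ne0$, then $M\mathbf x$ is a nonzero multiple of $\mathbf 1_{\mathcal C}$. So $\lambda$ is simple, and we scale $\mathbf x$ so that $M\mathbf x=a\mathbf 1_{\mathcal C}$.

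The residual $\mathbf r=M^{\mathcal C}\mathbf x^*-a\mathbf 1_{\mathcal C}$ is supported in $\mathcal C$. We bound it in two parts.

- Let $i\notin X^+$. By (6) and (12), $r_i=-af_\ell(i)-\sum_{j\in X}N_{ij}x_j^\circ$. These pairs $ij$ are non-edges, so $N_{ij}=O(c/n)$. Hence $|r_i|\le a\Delta^\ell+Cc^2\sqrt{|X|/n}$, which is negligible.
- Let $i\in\mathcal C\cap X^+$. The light edges at $i$ contribute $O(cT\sqrt\ell)$. The heavy edges contribute $0$ if $i\in X$, and $O(c\sqrt\ell)$ otherwise, by the first identity in (12). The remaining terms are $O(c\sqrt\ell)$. Hence $|r_i|\le c^3$.

Therefore $\|\mathbf r\|^2/n$ is negligible. So is $\mathbf x^{*T}M^Z\mathbf x^*/n$: only edges between $\mathcal V\setminus X$ and $Z$ contribute, they are all light, and each contributes at most $16\ell T$.

*Step 4: stability.* Put $\mathbf v=\mathbf x^*-\mathbf x$ and $E=\mathbf v^TM\mathbf v$. Then $M\mathbf v=\mathbf r+M^Z\mathbf x^*$ and $\|I_{\mathcal C}\mathbf v\|^2\le E$. Apply Cauchy–Schwarz for the Euclidean form and for $M^Z$:
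$$E\le\sqrt E\,\Big(\|\mathbf r\|+\sqrt{\mathbf x^{*T}M^Z\mathbf x^*}\Big).$$
So $E/n$ is negligible, uniformly in $\beta$ and $\lambda$. Thus $|x_i-x^*_i|\le1/c$ outside a negligible fraction of the nodes. Declare exceptional the clusters of those nodes and the clusters in $X$.

On every other cluster $|f_k|\le\Delta^k$ for all $k\le\ell$. Hence
$$|x_i^*-(R\mathbf 1+R\mathbf f_1)_i|\le4\sqrt\ell\,\Delta^2,\qquad|(R\mathbf f_1)_i|\le2\sqrt\ell\,\Delta.$$
On such a cluster $\|K-H_S\|=O(\ell)$, so $|(R\mathbf 1)_i-y_i|=O(\ell^{3/2}/c)$. Since $1/c\le\Delta^2$, both bounds in (7) follow. ∎
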